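# The Possibility of Strategy-Proof Clustering with One Spare Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner asks $n$ agents for their locations, divides them into clusters, and gives each cluster one facility, which its members must use. Agents prefer nearer facilities. We ask how many clusters a deterministic strategy-proof method without transfers needs in order to keep the largest travel distance within a bounded factor of the optimum for $k<n$ clusters. In every metric space whose closed balls are compact, $k+1$ clusters suffice, with factor $2\cdot 12^k$ for all $n$, and $2k$ clusters give factor 32. In Euclidean space of dimension at least two, and for every $k\ge 6$, no method with $k$ clusters has a bounded factor. In that case the answer is therefore exactly $k+1$. The lower bound assumes no anonymity, efficiency, continuity or measurability.

**JEL classification numbers:** C38, D71, D82.

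**Keywords:** clustering methods, strategy-proofness, facility location, imposing mechanisms.

## 1 Introduction

Consider a planner who must divide a population into districts and build a school in each. She knows only the addresses that families declare, and a family's declaration determines which school it may attend. She wants few schools and short journeys. If $k$ schools could serve everybody well, how many must she build in order to serve everybody nearly as well without rewarding false addresses?

Perote-Peña and Perote (2003) studied this kind of problem in the plane, with general single-peaked preferences. They showed that every method is manipulable if it groups close agents, separates isolated ones, and chooses an efficient location for each cluster. Their theorem leaves open whether some other truthful method can recognize the clusters in the data. We keep their institutional setting: decisions are deterministic, there are no payments, and the planner assigns agents to facilities. We assume that agents rank facilities by distance, and we replace their axioms by a comparison with the best $k$-clustering, in the manner of Procaccia and Tennenholtz (2013).

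On the line, one facility can be located truthfully by a median rule (Moulin, 1980), and two by serving the extreme reports (Procaccia and Tennenholtz, 2013). Beyond that, deterministic results are largely negative. Fotakis and Tzamos (2014), the closest work to ours, prove that no bounded factor is possible for three or more facilities on the line under anonymity, or for two facilities on a star. Those theorems let each agent choose her facility. They do not cover methods that assign facilities, which are called *imposing* after Nissim, Smorodinsky and Tennenholtz (2012). Indeed, Fotakis and Tzamos (2014) give an imposing mechanism for three facilities on the line. With lotteries, imposition gives a bounded factor for any number of facilities in any metric space (Fotakis and Tzamos, 2013). Recent progress without imposition also relies on lotteries (Aziz, Mackenzie and Suzuki, 2026; Jia, 2026a). We know of no earlier possibility or impossibility theorem for deterministic imposing methods with a bounded factor and general $k$.

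We prove that lotteries can be replaced by a single additional facility. With $k+1$ clusters, a deterministic strategy-proof method keeps every journey within $2\cdot12^k$ times the optimal $k$-cluster radius. With $2k$ clusters the factor is 32. Both statements hold whenever closed balls are compact, which covers finite networks and all norms in finite dimension.

We then prove that the additional facility is indispensable in Euclidean space of dimension at least two, for all $n>k\ge6$. This is the harder result. With no spare facility, two very close agents must share one. We show that the rule by which they share has a limited total variation along a line, and that among any three agents some pair's rule must jump at the position of the third. With six agents, more jumps are required than are available.

Efficiency within clusters has to be given up: in these Euclidean spaces, for $k\ge2$, it raises the number of clusters needed to $n$. Section 2 contains the model, the theorems and their proofs.

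## 2 The model and the results

Let $N=\{1,\dots,n\}$ be the set of agents and let $1\le k<n$. Locations belong to a metric space $(X,d)$ whose closed balls are compact. Agent $i$ has a peak $x_i\in X$ and prefers locations nearer to it. We write $\mathbf x=(x_i,\mathbf x_{-i})$ for a profile of reported peaks.

**Definition 1** *An **allocation method** is a function $L:X^n\to X^n$. Agent $i$ is served at $L_i(\mathbf x)$, and agents served at the same point form a **cluster**. The method **uses at most $m$ clusters** if it never creates more than $m$.*

**Definition 2** *$L$ is **strategy-proof** if $d(x_i,L_i(\mathbf x))\le d(x_i,L_i(y,\mathbf x_{-i}))$ for all $\mathbf x$, $i$ and $y$.*

A mechanism that is strategy-proof when agents choose their own facilities yields a strategy-proof method, by assigning each agent a nearest facility. Our lower bound thus applies to such mechanisms too.

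Let $r_k(\mathbf x)=\inf_{|F|\le k}\max_i d(x_i,F)$, where $F\subseteq X$, be the optimal radius with $k$ facilities.

**Definition 3** *$L$ is **$k$-accurate with factor $\rho$** if $d(x_i,L_i(\mathbf x))\le\rho\, r_k(\mathbf x)$ for all $\mathbf x$ and $i$. It is **$k$-accurate** if this holds for some finite $\rho$, which may depend on $n$, $k$ and $X$.*

All norms on $\mathbb R^n$ are equivalent. Hence being $k$-accurate is the same as having a bounded approximation ratio for total distance ($k$-median), or for total squared distance ($k$-means).

### 2.1 One spare cluster is enough

**Theorem 4** *There are strategy-proof allocation methods that*

*(a) use at most $k+1$ clusters and are $k$-accurate with factor $2\cdot12^k$;*

*(b) use at most $2k$ clusters and are $k$-accurate with factor $32$.*

The proof estimates $r_k$ by the dispersion of $k+1$ points, as in Gonzalez (1985). It keeps new locations at twice the distance at which they begin to be chosen, a device found in Lu, Sun, Wang and Zhu (2010) and Fotakis and Tzamos (2014).

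**Proof.** Each agent $i$ will be assigned a point nearest to $x_i$ in a closed menu that depends only on $\mathbf x_{-i}$. Any such method is strategy-proof.

Let $t$ be the largest number such that some $k+1$ agents are pairwise at least $t$ apart. Let $t_i$ be the same quantity for $\mathbf x_{-i}$, with $t_i=0$ if only $k$ agents remain. Then $t_i\le t\le 2r_k(\mathbf x)$. Put $E=\{i:t_i<t/2\}$. For any set $V$ of agents who are pairwise more than $t$ apart,

$$|V|\le k\qquad\text{and}\qquad |V\cup E|\le k+1. \tag{1}$$

The first inequality follows from the definition of $t$. For the second, let $i\in E$. She belongs to every set of $k+1$ agents attaining $t$. No other agent is within $t/2$ of her, since that agent could replace her in such a set and give $t_i\ge t/2$. So the members of $V\cup E$ are pairwise more than $t/2$ apart. If there were $k+2$ of them, removing $i$ would give $t_i>t/2$, which is false.

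Agent 1 has menu $X$. For $i\ge2$ we shall choose a number $T_i\ge0$ and a nonempty set $P_i$ of reports of earlier agents. Her menu is

$$P_i\cup\{y:d(y,P_i)\ge4T_i\},$$

and ties are broken in favour of $P_i$. Consequently,

$$d(x_i,L_i)\le4T_i,\qquad\text{and}\qquad L_i\in P_i\ \text{ whenever }\ d(x_i,P_i)\le2T_i. \tag{2}$$

*Part (a).* Call $T\ge0$ *clean for $i$* if agents $1,\dots,i-1$ can be divided into some number $m$ of nonempty groups such that:

- members of the same group are at most $T$ apart;
- members of different groups are more than $4T$ apart;
- $2^m t_i\le T$.

A clean value determines its groups. To find one, take a maximal set of earlier agents who are pairwise more than $t_i$ apart. It has at most $k$ members, so the earlier agents split into at most $k$ groups of diameter at most $2t_i$. Start with $T=2^kt_i$. Whenever two groups come within $4T$ of each other, merge them and multiply $T$ by 6. After at most $k-1$ mergers, $T$ is clean.

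There are finitely many partitions, and the values clean for a given partition form an interval closed on the left. So there is a least clean value $T_i$, and $T_i\le6^{k-1}2^kt_i$. Let $P_i$ consist of the report of the first member of each of its groups. By (2), the factor is at most $8\cdot6^{k-1}2^k\le2\cdot12^k$.

To count clusters, let $V$ be the set of agents who are more than $t$ away from all earlier agents. It includes agent 1. By (1), it suffices to show that every $i\notin E$ with $i\ge2$ has the same location as a member of $V$. For such an agent, $T_i\ge2t_i\ge t$.

**Case 1:** $L_i\notin P_i$. By (2), $d(x_i,P_i)>2T_i$. Every earlier agent is within $T_i$ of $P_i$, so $i\in V$.

**Case 2:** $L_i=x_j$, where $j$ is the first member of one of the $m$ groups of $i$. All agents before $j$ belong to other groups, so they are more than $4T_i$ from $x_j$. Hence $j\in V$. If $j=1$, then $L_j=x_j$. Otherwise the agents before $j$ occupy at most $m-1$ groups, and
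$$2^{m-1}t_j\le2^{m-1}t\le2^mt_i\le T_i .$$
Thus $T_i$ is clean for $j$, and $T_j\le T_i$. It follows that $x_j$ is on $j$'s own menu, and $L_j=x_j=L_i$.

*Part (b).* For $T\in\{2^s:s\in\mathbb Z\}$, define a set of agents $F_T$ as follows. If $T$ is below all positive distances between reports, $F_T$ contains the first agent at each reported point. Obtain $F_{2T}$ by scanning $F_T$ in order, keeping an agent if she is more than $2T$ from all those already kept. These sets are nested and contain agent 1. Whether $j\in F_T$ depends only on $x_1,\dots,x_j$. An agent outside $F_T$ is within $T+T/2+\dots=2T$ of an earlier member of $F_T$.

If $t_i=0$, give $i$ the menu $X$. Otherwise let $T_i$ be the least power of two that is at least $2t_i$, and let $P_i$ consist of the reports of the members of $F_{T_i}$ who precede $i$. By (2), she travels at most $16t_i\le32r_k(\mathbf x)$.

If $t=0$, everybody receives her own report and there are at most $k$ clusters. Otherwise let $V=F_T$, where $T$ is the least power of two that is at least $t$. If $i\notin V\cup E$, then $F_{T_i}\subseteq V$, and by (2) she is served at the report of a member of $V$. So every location used is either $x_j$ with $j\in V$ or $L_j$ with $j\in V\cup E$. Since $L_1=x_1$, (1) bounds their number by $2k$. ■

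### 2.2 The spare cluster is necessary

**Theorem 5** *Let $X=\mathbb R^q$ with the Euclidean distance, $q\ge2$, and let $n>k\ge6$. No strategy-proof, $k$-accurate allocation method uses at most $k$ clusters. Hence the least number of clusters for such a method is exactly $k+1$.*

We use option sets, as in Barberà and Peleg (1990). The reduction to a single-facility problem between two close agents comes from Fotakis and Tzamos (2014), whose propositions on moving such a pair along the line are one-dimensional forerunners of Step 3. Step 2 develops local counterparts of properties familiar for a single Euclidean facility (Kim and Roush, 1984; Peters, van der Stel and Storcken, 1993; Jia, 2026b). Step 6 adapts the fixed-point proof that Chebyshev sets are convex (Vlasov, 1961).

We rely on three standard theorems.

- *Kakutani's theorem.* A correspondence from a compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.
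- *Gallai's theorem.* If a nonempty open subset of $\mathbb R^m$ is coloured with finitely many colours and $F\subset\mathbb Q^m$ is finite, then it contains a monochromatic set $c+\lambda F$ with $\lambda>0$. This is the usual grid statement (Graham, Rothschild and Spencer, 1990), applied to a fine grid inside the open set.
- *Compactness of set convergence.* Every sequence of subsets $G^\nu$ of a Euclidean space that all meet a fixed bounded set has a subsequence converging to a closed set $G$. This means that each point of $G$ is a limit of points $g^\nu\in G^\nu$, and that every cluster point of a sequence $g^\nu\in G^\nu$ lies in $G$ (Rockafellar and Wets, 1998, Chapter 4).

For a closed cone $K$, not necessarily convex, put
$$\pi(K,z)=\max\{\langle v,z\rangle:v\in K,\ |v|\le1\}.$$
Then $d(z,K)^2=|z|^2-\pi(K,z)^2$.

**Proof.** Suppose that such a method $L$ exists, with factor $\rho\ge1$. Put $\theta=1/(20\rho)$.

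**Step 1: reduction to six agents.** Let $U$ be the open ball of radius 10 about the origin. Fix agents $7,\dots,n$ so that they occupy exactly $k-5$ points, more than $40\rho$ from $U$ and from one another. From now on, profiles list only the reports of agents $1,\dots,6$.

For a profile in $U^6$, let $\mu$ be the least distance between two of these six reports. Then $r_k\le\mu<20$, so nobody travels more than $\rho\mu$. The fixed agents use at least $k-5$ locations that none of the six can use. Therefore *two of the six agents share a location, and any two who share are at most $2\rho\mu$ apart.*

The *option set* of $i$ is $\{L_i(y,\mathbf x_{-i}):y\in\mathbb R^q\}$. We use three facts about it.

- By strategy-proofness, $L_i(\mathbf x)$ is a point of it nearest to $x_i$.
- It contains the reports of the other five agents, because copying one of them makes $\mu=0$.
- If $i$ moves her report along the segment towards $L_i(\mathbf x)$, her location does not change, because that point becomes her unique nearest option.

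**Step 2: the cones of a pair.** Fix two agents $i,j$, and place the other four at distinct points forming a set $\Pi\subset U$. Let $\Omega=U\setminus\Pi$. For $y\in\Omega$, let $\ell(y)$ be the least of $d(y,\Pi)$, $d(y,\partial U)$ and the distances between distinct points of $\Pi$. Let $W(y)$ be the closed ball of radius $\theta\ell(y)$ about $y$.

If $i$ and $j$ both report within $3\theta\ell(y)$ of $y$, they share a location. Indeed, $2\rho\mu\le0.6\,\ell(y)$, while every other pair is at least $0.85\,\ell(y)$ apart.

Write $O_i(y)$ for the option set of $i$ when $j$ reports $y$, and define

$$N_i(y)=\{v:\ y\text{ is a point of }O_i(y)\text{ nearest to }y+sv\text{ for some }s>0\}.$$

These are the directions in which $i$ cannot pull the facility away from $j$. Define $O_j$ and $N_j$ symmetrically. Everything below also holds with $i$ and $j$ exchanged.

Suppose that $i$ and $j$ report $a,b\in W(y)$ and receive $p$. Then

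$$a-p\in N_i(p),\qquad b-p\in N_j(p),\qquad\langle a-p,b-p\rangle\le0. \tag{3}$$

To see this, note that $|p-a|\le|b-a|$, so $p$ is within $3\theta\ell(y)$ of $y$. If $j$ moves to any $b'\in[b,p]$, she keeps $p$, and hence so does $i$. Taking $b'=p$ gives the first assertion, and the second is symmetric. Since $b'\in O_i(b')$, we have $|a-p|\le|a-b'|$. Letting $b'\to p$ gives the third.

Next, $O_i(y)\cap W(y)$ is star-shaped about $y$. Take $w$ in this set, let $j$ report $y$, and move $i$'s report $a$ along the segment from $w$ to $y$. By (3), her location $p$ satisfies $\langle a-p,y-a\rangle\le0$. So the continuous function $d(a,O_i(y))^2$ has a nonpositive upper Dini derivative in the direction of motion. It starts at zero and therefore stays zero, which means that $i$ receives each point $a$ of the segment.

It follows that

$$N_i(y)=\{v:\langle v,w-y\rangle\le0\text{ for all }w\in O_i(y)\cap W(y)\}. \tag{4}$$

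For $\subseteq$, compare $y$ with the points of $[y,w]$ near $y$. For $\supseteq$, take $s$ small. In particular, $N_i(y)$ is a closed convex cone.

**Step 3: the cones are monotone along lines.** We show that for all distinct $a,b\in\Omega$, with $z=b-a$,

$$\pi(N_j(a),z)^2+\pi(N_i(b),-z)^2\le|z|^2. \tag{5}$$

First suppose that $b\in W(a)$ and $a\in W(b)$. Let $i,j$ report $a,b$ and receive $p$. Then $p\in O_j(a)\cap W(a)$. By (4), every $v\in N_j(a)$ with $|v|\le1$ satisfies $\langle v,z\rangle\le\langle v,b-p\rangle\le|b-p|$. Symmetrically, $\pi(N_i(b),-z)\le|a-p|$. By (3), $|a-p|^2+|b-p|^2\le|z|^2$. This proves (5) for nearby points.

This local case implies that *the graphs of $N_i$ and $N_j$ are closed over $\Omega$.* Let $y_m\to y\in\Omega$ and $v_m\to v$, with $v_m\in N_j(y_m)$. Take $w\in O_j(y)$ with $0<|w-y|\le\theta\ell(y)/2$. When $i,j$ report $y,w$, they receive $w$, so $y-w\in N_i(w)$ by (3). The local case of (5), applied to $y_m$ and $w$, gives $\pi(N_j(y_m),w-y_m)\to0$. Hence $\langle v,w-y\rangle\le0$. By star-shapedness and (4), $v\in N_j(y)$.

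Now apply (3) to the reports $y$ and $y+sz$, divide the two vectors by $s$, and let $s\to0$ along a subsequence. We find that for every $y\in\Omega$, every vector $z$ can be written as

$$z=v-u,\qquad v\in N_j(y),\quad u\in N_i(y),\quad\langle u,v\rangle\le0. \tag{6}$$

Here $|u|^2+|v|^2\le|z|^2$, while $d(z,N_j(y))\le|u|$ and $d(-z,N_i(y))\le|v|$. Therefore

$$H^-(y):=|z|^2-\pi(N_i(y),-z)^2\ \le\ \pi(N_j(y),z)^2=:H^+(y). \tag{7}$$

Since the graphs are closed, $H^+$ is upper semicontinuous and $H^-$ is lower semicontinuous.

Take arbitrary distinct $a,b\in\Omega$ and $z=b-a$. Inequality (5) says that $H^+(a)\le H^-(b)$. If $[a,b]\subset\Omega$, it follows by subdividing the segment and alternating the local case with (7). Otherwise put $a'=a+sz$ and $b'=b-sz$, with $0<s<1/2$ so small that $[a,a']$ and $[b',b]$ lie in $\Omega$. *Because $q\ge2$*, there are vectors $w\to0$ with $[a'+w,b'+w]\subset\Omega$. Hence

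$$H^+(a)\le H^-(a')\le\liminf H^-(a'+w)\le\limsup H^+(b'+w)\le H^+(b')\le H^-(b).$$

This proves (5). Together with (7), it gives

$$d(z,N_j(b))\le d(z,N_j(a))\quad\text{whenever $z$ is a positive multiple of }b-a. \tag{8}$$

**Step 4: a link between two pairs.** From now on, $N_{ij}$ denotes the cone $N_i$ of the pair $\{i,j\}$. Take three agents $i,j,h$, and points $c,c'$ at distance $\lambda>0$. Fix the other three agents in $U$, more than $10\rho\lambda$ from $c$ and from one another, and assume $c\in U$ and $d(c,\partial U)>10\rho\lambda$. Compute $N_{hj}$ with $i$ at $c$, and compute $N_{ij}$ with $h$ at $c'$.

*Claim. Let the unit vector $v$ be a limit of vectors $v_m\in N_{hj}(y_m)$ with $y_m\to c$. Suppose that $|c'-c-\lambda v|\le\eta\lambda$, where $0<\eta\le\theta^6/16$. Then, for some $p$ with $|p-c|\le\lambda$, the cone $N_{ij}(p)$ contains a unit vector within $4\sqrt\eta/\theta$ of $-v$.*

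Choose units so that $\lambda=1$, and put $y(s)=c+sv$ for $\theta\le s\le1$. Applying (8) from $y_m$ to $y(s)$ and passing to the limit gives $v\in N_{hj}(y(s))$.

Let $i,j,h$ report $c,y(s),c'$, and let $\varphi(s)$ be the distance that $j$ travels. It is the distance from $y(s)$ to a fixed set containing $c'$, so it is continuous and $\varphi(1)\le\eta$. The other three agents are too far away to share with anyone.

There is an $s$ at which $\varphi(s)\le2\eta$ and $i$ shares her location. Suppose not. Then, whenever $\varphi(s)\le2\eta$, agents $j$ and $h$ share a location $w$. For their pair, $W(y(s))$ has radius $\theta s\ge2\eta$, so (4) gives $\langle v,w-y(s)\rangle\le0$. Hence
$$\varphi(s-\delta)^2\le|y(s)-\delta v-w|^2\le\varphi(s)^2+\delta^2.$$
So $\varphi$ cannot increase as $s$ decreases, as long as $\varphi\le2\eta$. It follows that $\varphi\le\eta$ on all of $[\theta,1]$. But at $s=\theta$, agents $i$ and $j$ share by Step 2, a contradiction.

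Fix such an $s$, write $y=y(s)$, and let $p$ be $i$'s location. Since $y$ is an option for $i$, we have $|p-c|\le s$. If $i$ shares with $j$, then $|p-y|\le2\eta$. If she shares with $h$, then $|p-c'|\le|y-c'|$, so $|p-y(1)|\le1-s+2\eta$, and
$$|p-y|^2=(1-s)|p-c|^2+s|p-y(1)|^2-s(1-s)\le\eta+4\eta^2.$$
In both cases $|p-y|\le2\sqrt\eta\le\theta^3/2$.

Agent $i$ shares with somebody at least $\theta$ away, so $|y-c'|\ge\mu\ge\theta/(2\rho)\ge\theta^2$. For the pair $\{i,j\}$, the ball $W(y)$ therefore has radius at least $\theta^3$, and $p$ is in its interior. Move $i$ from $c$ towards $p$ until she enters this ball. She still receives $p$, so (3) gives $c-p\in N_{ij}(p)$. The unit vector in this direction is within $2|p-y|/s\le4\sqrt\eta/\theta$ of $-v$. This proves the claim.

**Step 5: passing to a limit.** The claim compares cones computed at two different positions, $c$ and $c'$, and $L$ need not depend continuously on these positions. Gallai's theorem takes the place of continuity.

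Fix a unit vector $e$ and four *sites* $\xi_\alpha=\alpha e$, for $\alpha=1,\dots,4$. A *placement* $\sigma$ for the pair $\{i,j\}$ is a bijection from the other four agents to $\{1,\dots,4\}$. For large $\nu$, consider tuples $\mathbf c=(c_1,\dots,c_4)$ with $|c_\alpha-\xi_\alpha|<1/\nu$. Let $N_{ij}^{\sigma,\mathbf c}$ be the cones obtained when each other agent $h$ reports $c_{\sigma(h)}$.

Let $S_\nu$ be a finite set of rational unit vectors such that every unit vector is within $1/\nu$ of one of them. Colour $\mathbf c$ by the set of all $(i,j,\sigma,\alpha,w)$, with $w\in S_\nu$, that have the following property: for some $y$ within $3/\nu$ of $\xi_\alpha$, the cone $N_{ij}^{\sigma,\mathbf c}(y)$ contains a unit vector within $1/\nu$ of $w$. There are finitely many colours. Gallai's theorem in $\mathbb R^{4q}$ gives $\mathbf c^\nu$ and $0<\lambda_\nu<2/\nu$ such that the colour is unchanged when any one $c^\nu_\alpha$ is replaced by $c^\nu_\alpha+\lambda_\nu w$, for any $w\in S_\nu$.

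Pass to a subsequence along which all of the following finitely many limits of sets exist.

- Take the limit of the graphs of $N_{ij}^{\sigma,\mathbf c^\nu}$. Let $M_{ij}^{\sigma\alpha}$ be its fibre over $\xi_\alpha$.
- For each $\nu$, form the set of limits of vectors in $N_{ij}^{\sigma,\mathbf c^\nu}(y)$ as $y\to c_\alpha^\nu$. Let $A_{ij}^{\sigma\alpha}$ be the limit of these sets.

Both are closed cones, and $A_{ij}^{\sigma\alpha}\subseteq M_{ij}^{\sigma\alpha}$. The vectors in (6) are bounded by $|z|$, so (6) also holds with $v\in A_{ji}^{\sigma\alpha}$ and $u\in A_{ij}^{\sigma\alpha}$. Taking limits in (5) gives

$$\pi(M_{ji}^{\sigma\alpha},e)^2+\pi(M_{ij}^{\sigma,\alpha+1},-e)^2\le1,\qquad\alpha=1,2,3. \tag{9}$$

Now fix a triple of agents, a site $\alpha$, and a bijection from the other three agents to the other three sites. Each pair in the triple then has a placement, in which the remaining member of the triple is at site $\alpha$. Omitting the superscripts, for every ordering $i,j,h$ of the triple we have

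$$A_{hj}\subseteq-M_{ij}. \tag{10}$$

Indeed, a unit vector $v\in A_{hj}$ is a limit of unit vectors $v^\nu$ that satisfy the first hypothesis of Step 4 at $c=c_\alpha^\nu$. Choose $w\in S_\nu$ within $1/\nu$ of $v^\nu$, and apply the claim with $c'=c+\lambda_\nu w$ and $\eta=1/\nu$. With $h$ at $c'$, some cone $N_{ij}(p)$ with $|p-\xi_\alpha|\le3/\nu$ contains a unit vector within $4/(\theta\sqrt\nu)$ of $-v^\nu$. Since the colours agree, the same is true with $h$ at $c$, up to a further error of $2/\nu$. Letting $\nu\to\infty$ gives (10).

**Step 6: each cone $M=M_{ij}^{\sigma\alpha}$ is convex.** Suppose that $v_1,v_2\in M$ and that their midpoint $v_0$ has $d(v_0,M)=3\varepsilon>0$. Choose $R$ with $2R\varepsilon>|v_1-v_2|^2/4$, and put $R'=R+|v_0|$. Write $N^\nu=N_{ij}^{\sigma,\mathbf c^\nu}$ and $c^\nu=c_\alpha^\nu$, and set $N^\nu(c^\nu)=\mathbb R^q$. For small $s>0$ and $|z|\le R'$, define

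$$\Phi(z)=\{v\in N^\nu(c^\nu+sz):\ |v-z|\le d(z,M)+\varepsilon\}.$$

This correspondence has a closed graph and convex values, all contained in the ball of radius $2R'+\varepsilon$ about the origin.

We can fix $s$ so small that, for all large $\nu$, every point of every $\Phi(z)$ is within $\varepsilon$ of $M$. For $z=0$ this is immediate. For $z\ne0$, a failure along $s\to0$ and $\nu\to\infty$ would produce a point of the limit graph over $\xi_\alpha$ outside $M$.

With this $s$, all the sets $\Phi(z)$ are nonempty for large $\nu$. If $|z|\le\varepsilon$, then $0\in\Phi(z)$. So suppose that $\Phi(z^\nu)$ is empty along a subsequence, with $z^\nu\to z\ne0$. Take $v\in M$ nearest to $z$, and take $v^\nu\in N^\nu(y^\nu)$ from the original graphs, with $(y^\nu,v^\nu)\to(\xi_\alpha,v)$. The vectors $\zeta^\nu=(c^\nu+sz^\nu-y^\nu)/s$ tend to $z$, and (8) gives
$$d\big(z^\nu,N^\nu(c^\nu+sz^\nu)\big)\le|z^\nu-\zeta^\nu|+|\zeta^\nu-v^\nu|\longrightarrow d(z,M).$$
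This contradicts emptiness.

Fix a large $\nu$, and put
$$z(v)=v_0+R\,\frac{v_0-v}{\max\{|v_0-v|,2\varepsilon\}}.$$
By Kakutani's theorem there is $v\in\Phi(z(v))$. Since $v$ is within $\varepsilon$ of $M$, we have $|v_0-v|\ge2\varepsilon$. Thus $z=z(v)$ satisfies $|z-v_0|=R$ and $|z-v|\ge R+2\varepsilon$. The definition of $\Phi$ gives $d(z,M)\ge R+\varepsilon$. Hence
$$R^2=\tfrac12|z-v_1|^2+\tfrac12|z-v_2|^2-\tfrac14|v_1-v_2|^2\ge(R+\varepsilon)^2-\tfrac14|v_1-v_2|^2>R^2,$$
which is absurd. So the closed set $M$ contains its midpoints and is convex.

**Step 7: counting jumps.** For an ordered pair $(i,j)$, a placement $\sigma$ and a site $\alpha$, define the *jump*

$$J_{ij}^{\sigma\alpha}=\pi(M_{ji}^{\sigma\alpha},e)^2+\pi(M_{ij}^{\sigma\alpha},-e)^2-1.$$

Sum over the four sites. Six of the eight squares are paired by (9), and each of the other two is at most 1. Therefore

$$\sum_{\alpha=1}^4J_{ij}^{\sigma\alpha}\le1. \tag{11}$$

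Now fix a triple, a site and the sites of the other agents, as in (10). Give the triple a cyclic order and name its members $1,2,3$, with indices taken modulo 3. Let $K_j$ be the closed convex cone generated by $A_{j+1,j}$ and $-A_{j-1,j}$. By $A\subseteq M$, (10) and Step 6,
$$K_j\subseteq M_{j+1,j}\qquad\text{and}\qquad-K_j\subseteq M_{j-1,j}.$$
Consequently $J_{j,j+1}\ge\pi(K_j,e)^2+\pi(K_{j+1},e)^2-1$.

By (6) for the cones $A$, every $z$ can be written as $v+v'$ with $v\in K_j$, $v'\in K_{j+1}$ and $\langle v,v'\rangle\ge0$. If $z$ lies in the polar cone $K_j^\circ$, then $0\ge\langle z,v\rangle\ge|v|^2$, so $z=v'$. Hence $K_j^\circ\subseteq K_{j+1}$.

Let $p_j$ be the projection of $e$ onto $K_j^\circ$. The last inclusion shows that $p_1,p_2,p_3$ have pairwise nonpositive inner products. Moreover, $\langle e,p_j\rangle=|p_j|^2=1-\pi(K_j,e)^2$. So
$$0\le|e-p_1-p_2-p_3|^2\le1-\sum_j|p_j|^2,$$
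which means that $\sum_j\pi(K_j,e)^2\ge2$. Therefore

$$J_{12}+J_{23}+J_{31}\ge1. \tag{12}$$

Each index $(i,j,\sigma,\alpha)$ belongs to exactly one sum of the form (12), namely the one for the cyclic triple $(i,j,\sigma^{-1}(\alpha))$. So the average of all the jumps is at least $1/3$. By (11), it is at most $1/4$. This contradiction proves the first assertion, and Theorem 4(a) gives the second. ■

### 2.3 The role of the assumptions

With Euclidean preferences, the efficiency condition of Perote-Peña and Perote places each facility in the convex hull of its cluster's reports. Under that condition, no saving of facilities can be guaranteed.

**Proposition 6** *Let $X=\mathbb R^q$ be Euclidean, with $q\ge2$ and $k\ge2$. A strategy-proof, $k$-accurate method that is efficient within clusters creates $n$ clusters whenever the reports are distinct points of a circle.*

**Proof.** Fix $i$, and let $K$ be the convex hull of the other reports. Since $x_i\notin K$, there are a unit vector $w$ and $\gamma>0$ such that $y(s)=x_i+sw$ satisfies $\langle y(s)-a,w\rangle\ge\gamma|y(s)-a|$ for all $a\in K$ and $s\ge0$.

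If $i$ reports $y(s)$, her location $p$ lies in the convex hull of $K\cup\{y(s)\}$, so it satisfies the same inequality. Her travel distance $\varphi(s)$ is the distance to a fixed option set, so it is Lipschitz, and
$$\varphi(s-\delta)^2\le|y(s)-\delta w-p|^2\le\varphi(s)^2-2\gamma\delta\varphi(s)+\delta^2.$$
Thus $\varphi'\ge\gamma$ almost everywhere on $\{\varphi>0\}$. If $\varphi(0)>0$, then $\varphi$ is unbounded, although $r_k\le\operatorname{diam}K$ throughout. Hence every agent receives her own report. ■

Finally, neither the restriction on $k$ nor the restriction on dimension can simply be deleted from Theorem 5. Each of the following methods is strategy-proof, uses at most $k$ clusters, and is $k$-accurate with factor 4.

*Three agents and $k=2$ in $\mathbb R^q$.* Let $B_i$ be the coordinate box spanned by the other two reports, and let $\delta_i$ be the distance between them. Offer $i$ the menu $B_i\cup\{y:d(y,B_i)\ge2\delta_i\}$, breaking ties in favour of $B_i$. Her nearest point in $B_i$ is the coordinatewise median of the three reports. She goes elsewhere only if the other two agents form the unique closest pair, so at most one agent does. Nobody travels more than twice the least distance between reports, which is $4r_2$.

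*The line with $n=k+1$.* Rank the agents from the left, and give those of odd rank their own reports. An agent of even rank at $y$, with neighbours $a\le y\le a'$ (where $a'=\infty$ if she is last), bids $\min\{y-a,\,a'-y,\,(a'-a)/4\}$. Let $\beta$ be the lowest bid. The leftmost lowest bidder loses and joins her nearer neighbour. Every other bidder receives her nearest point of $[a+2\beta,a'-2\beta]$. Nobody travels more than $2\beta\le4r_k$. While a bidder stays between her neighbours, the lowest rival bid $\tau$ is fixed. She receives a nearest point of $\{a,a'\}$ if she cannot avoid losing, and of $\{a,a'\}\cup[a+2\tau,a'-2\tau]$ otherwise. All other reports give her locations outside $(a,a')$, so she cannot gain.

We leave open the exact number of clusters for $2\le k\le5$ with general $n$ in dimension at least two, and for general $k$ and $n$ on the line. We also do not know whether the factor in Theorem 4(a) must grow with $k$.
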